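# A short proof of identifiability for under-determined mixtures based on the characteristic function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Comon and Rajih showed that a mixture of $N$ independent sources received on $P$ sensors is determined, up to scale and permutation, by a four-way array of third order derivatives of its second characteristic function (c.f.). Their conditions are that any $P$ columns of the mixing matrix be independent, that the matrix of source derivatives have rank $N$, and that $N\leqslant 3P-3$. Their proof rests on Kruskal's uniqueness theorem. We give a self-contained proof under the same conditions. It uses two facts: an independent family can be completed into a basis, and coordinates in a basis are unique. The argument carries over to higher order derivatives. For completeness, we also prove their two-sensor theorem, in which one of the two rank conditions follows from the assumed pairwise independence of the columns. All statements concern exact, noiseless statistics.

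*Keywords:* Blind identification; Characteristic function; Tensor decomposition; Kruskal rank; Parafac

## 1. Introduction

This paper deals with the blind identification of *under-determined* mixtures, in which $N$ independent sources are observed through $P<N$ linear combinations. Comon and Rajih [1] proposed two algorithms that recover the mixing matrix from derivatives of the second c.f. The first, ALGECAF, builds on the two-sensor method of Taleb [2]. The second, ALESCAF, accepts any number of sensors and decomposes a four-way array. The identifiability theorem for ALESCAF [1, Theorem 8] is our main subject.

In [1], that theorem is deduced from Kruskal's theorem [3], in the multi-way form due to Sidiropoulos and Bro [4], so that its difficulty lies in the cited result. Kruskal's theorem has since received more accessible proofs. They proceed through a permutation lemma [5,6], induction and simultaneous diagonalization [7], matroid connectivity [8], or the irreducible components of contraction varieties [9].

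Since one factor of the array has full column rank, less is needed. The shortest earlier routes known to us reduce the problem to two claims: the tensor cubes of the columns of the mixing matrix are independent, and their span contains no other rank-one tensor (cf. [10]). Ha and Kye [11, Proposition 3.1 and Theorem 3.2] prove these claims by two inductions on the order, starting from earlier results on matrices. Alternatively, one can merge two modes, bound the Kruskal rank of the resulting Khatri–Rao product [4, Lemma 1], and apply the three-way theorem with one full-rank factor, which has a one-page proof [12]. The core of that case is a Sylvester-type bound on the rank of a sum of rank-one matrices; see for instance [9, Proposition 2.5].

The proof given in Section 4.2 dispenses with these intermediate results. A product of three linear forms can cancel all sources but one, and the bound $N\leqslant 3P-3$ leaves room for one more zero. We place this zero on a vector of a competing decomposition, and uniqueness of coordinates then matches the two decompositions term by term.

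The ingredients are not new. Separating points in general position by products of linear forms is Castelnuovo's classical argument; see [13, Theorem 1.4] for a version with an additional point. Rhodes [7] uses projections that cancel terms in both decompositions. Lovitz and Petrov [8, Section 4] isolate a term with a product of two forms. Ha and Kye [11, Proposition 4.2] use a form that vanishes on a factor of an extra rank-one tensor. Our contribution is a way of combining these devices in which nothing else remains to be proved.

## 2. Assumptions and notation

As in [1], the noiseless observation model is

$$\boldsymbol x=\boldsymbol A\boldsymbol s,$$

where $\boldsymbol A$ is a real $P\times N$ matrix of rank $P$, with columns $\boldsymbol a_1,\dots,\boldsymbol a_N$ and $1<P<N$. The sources $s_n$ are real and independent, and $N$ is known. We assume throughout:

**H1** no two columns of $\boldsymbol A$ are linearly dependent.

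The hypotheses of [1] on non-Gaussianity and on moments are not used separately. The rank and differentiability conditions in each statement suffice.

Let $\Psi_x$ and $\psi_n$ denote the second c.f. of $\boldsymbol x$ and of $s_n$, that is, the continuous logarithms of their c.f. that vanish at the origin. On a small ball $\Omega$ centered at the origin, independence gives

$$\Psi_x(\boldsymbol u)=\sum_{n=1}^N\psi_n(\boldsymbol a_n^{\mathsf T}\boldsymbol u).$$

Fix grid points $\boldsymbol u[1],\dots,\boldsymbol u[K]$ in $\Omega$. When the derivatives exist and are finite up to order $M$, define the complex $K\times N$ matrix $\boldsymbol D^{(M)}$ by $D^{(M)}_{kn}=\psi_n^{(M)}(\boldsymbol a_n^{\mathsf T}\boldsymbol u[k])$. By the chain rule,

$$\frac{\partial^M\Psi_x}{\partial u_{i_1}\cdots\partial u_{i_M}}(\boldsymbol u[k])=\sum_{n=1}^N A_{i_1n}\cdots A_{i_Mn}\,D^{(M)}_{kn}.\tag{1}$$

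The Kruskal rank $r_k(\cdot)$ of a matrix is the largest integer $\kappa$ such that any $\kappa$ of its columns are independent. Linear algebra is carried out over $\mathbb C$, which changes neither the rank nor the Kruskal rank of a real matrix.

## 3. Algorithm ALGECAF: two sensors

This section is independent of Section 4. Its argument keeps the matrix factorization of [1], and adds the factor theorem for polynomials.

### 3.1. Description of the algorithm

Let $P=2$, and let $\boldsymbol H$ be the $K\times(N+1)$ matrix with entries

$$H_{k\ell}=\frac{\partial^N\Psi_x}{\partial u_1^{N-\ell}\,\partial u_2^{\ell}}(\boldsymbol u[k]),\qquad 0\leqslant\ell\leqslant N.$$

Identify a vector $\boldsymbol q\in\mathbb C^{N+1}$ with the binary form $Q(\boldsymbol y)=\sum_\ell q_\ell\,y_1^{N-\ell}y_2^{\ell}$. With exact statistics, ALGECAF(1) takes a nonzero solution of $\boldsymbol H\boldsymbol q=\boldsymbol 0$ and returns the projective roots of $Q$. The model is *identifiable with ALGECAF(1)* if every such solution yields the directions of $\boldsymbol a_1,\dots,\boldsymbol a_N$.

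### 3.2. Identifiability

Let $\boldsymbol E$ be the matrix of the evaluation map $\boldsymbol q\mapsto(Q(\boldsymbol a_1),\dots,Q(\boldsymbol a_N))^{\mathsf T}$. In the notation of [1], $\boldsymbol E^{\mathsf T}=\boldsymbol A^{\odot N}$ and $\boldsymbol D^{(N)\mathsf T}=\boldsymbol\Psi_s^{(N)}$.

**Theorem 1** (cf. [1, Theorem 2]). *Let $P=2$, assume* H1, *and suppose that $\boldsymbol D^{(N)}$ exists. Then $\boldsymbol E$ has rank $N$, and the model is identifiable with ALGECAF(1) if and only if $\boldsymbol D^{(N)}$ has rank $N$.*

**Proof.** By H1 and the factor theorem, $\ker\boldsymbol E$ is the line spanned by

$$Q_0(\boldsymbol y)=\prod_{n=1}^N(A_{2n}y_1-A_{1n}y_2),$$

whose roots are the directions sought. Hence $\boldsymbol E$ maps onto $\mathbb C^N$. By (1), $\boldsymbol H=\boldsymbol D^{(N)}\boldsymbol E$. Identifiability means that $\ker\boldsymbol H=\ker\boldsymbol E$. Since $\boldsymbol E$ is onto, this holds if and only if $\boldsymbol D^{(N)}$ is injective. $\square$

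## 4. Algorithm ALESCAF: any number of sensors

### 4.1. Description of the algorithm

Write $\boldsymbol D=\boldsymbol D^{(3)}$, with columns $\boldsymbol d_1,\dots,\boldsymbol d_N$. By (1), the third order derivatives of $\Psi_x$ on the grid form the $P\times P\times P\times K$ array

$$\boldsymbol T=\sum_{n=1}^N\boldsymbol a_n\otimes\boldsymbol a_n\otimes\boldsymbol a_n\otimes\boldsymbol d_n.\tag{2}$$

ALESCAF fits a sum of $N$ rank-one terms to $\boldsymbol T$ by alternating least squares, without imposing symmetry. The global minimizers of its criterion are the exact decompositions

$$\boldsymbol T=\sum_{r=1}^N\boldsymbol\alpha_r\otimes\boldsymbol\beta_r\otimes\boldsymbol\gamma_r\otimes\boldsymbol w_r,\tag{3}$$

where $\boldsymbol\alpha_r,\boldsymbol\beta_r,\boldsymbol\gamma_r\in\mathbb C^P$ and $\boldsymbol w_r\in\mathbb C^K$. We allow zero vectors in (3), so that shorter decompositions are included.

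The model is *identifiable with ALESCAF* if every decomposition (3) coincides with (2), up to the order of the terms and the scaling of the vectors within each term. In particular, $\boldsymbol A$ is then determined up to scale and permutation of its columns. This is the property established in [1]. It does not concern convergence of the iteration.

### 4.2. Identifiability

**Theorem 2** ([1, Theorem 8]). *The model is identifiable with ALESCAF under the following conditions:*

**C1** *the source second c.f. have finite derivatives up to order 3 at the points $\boldsymbol a_n^{\mathsf T}\boldsymbol u[k]$;*

**C2** $r_k(\boldsymbol A)=P$;

**C3** $r_k(\boldsymbol D)=N$, *that is, $\boldsymbol d_1,\dots,\boldsymbol d_N$ are independent;*

**C4** $N\leqslant 3P-3$.

Condition C1 serves only to define $\boldsymbol T$. The non-vanishing requirement attached to it in [1] is not needed.

**Proof.** Call a triple $(f,g,h)$ of linear forms on $\mathbb C^P$ a *selector of $n$* if $f(\boldsymbol a_m)g(\boldsymbol a_m)h(\boldsymbol a_m)$ equals $1$ for $m=n$ and $0$ for $m\neq n$.

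*Step 1: for any vector $\boldsymbol v$ linearly independent of $\boldsymbol a_n$, there is a selector of $n$ with $f(\boldsymbol v)=0$.* Complete $\boldsymbol a_n,\boldsymbol v$ into a basis with $P-2$ columns of $\boldsymbol A$, and let $f$ be the coordinate along $\boldsymbol a_n$. Apart from $\boldsymbol a_n$ and these $P-2$ columns, there remain $N-P+1\leqslant 2(P-1)$ columns, by C4. Split them into two groups of at most $P-1$. By C2, $\boldsymbol a_n$ lies in the span of neither group. Take $g$ vanishing on the first group and $h$ on the second, with $g(\boldsymbol a_n)=h(\boldsymbol a_n)=1$.

*Step 2: comparison of coordinates.* Applying any selector of $n$ to the first three modes of (2) and (3) gives

$$\boldsymbol d_n=\sum_{r=1}^N f(\boldsymbol\alpha_r)\,g(\boldsymbol\beta_r)\,h(\boldsymbol\gamma_r)\;\boldsymbol w_r.\tag{4}$$

The span of the $N$ vectors $\boldsymbol w_r$ thus contains all the $\boldsymbol d_n$. By C3, the $\boldsymbol w_r$ are independent, so *the coefficients in* (4) *are the same for all selectors of $n$.*

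As $\boldsymbol d_n\ne\boldsymbol 0$, one of these coefficients is nonzero, say that of index $r=\sigma(n)$. Then $\boldsymbol\alpha_r$ is nonzero. It is also a multiple of $\boldsymbol a_n$, for otherwise Step 1 with $\boldsymbol v=\boldsymbol\alpha_r$ would make that coefficient vanish. The same holds for $\boldsymbol\beta_r$ and $\boldsymbol\gamma_r$, because permuting the three forms of a selector gives a selector.

No two columns of $\boldsymbol A$ are collinear, so $\sigma$ is injective, hence a permutation. Reorder and rescale (3) so that $\boldsymbol\alpha_n=\boldsymbol\beta_n=\boldsymbol\gamma_n=\boldsymbol a_n$ for every $n$. Then (4) reads $\boldsymbol d_n=\boldsymbol w_n$. $\square$

Comon and Rajih also discuss mixing matrices that violate C2, and derivatives of higher order. The same proof covers both.

**Corollary 3.** *Let $\boldsymbol A$ have rank $P$ and Kruskal rank $\kappa\geqslant2$. Let $M\geqslant3$, and suppose that $\boldsymbol D^{(M)}$ exists and has rank $N$. If*

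$$N\leqslant P-1+(M-1)(\kappa-1),\tag{5}$$

*then the decomposition* (1) *of the array of $M$th order derivatives into $N$ rank-one terms is unique up to order and scaling.*

**Proof.** Use selectors made of $M$ forms. The construction of $f$ in Step 1 only requires the columns of $\boldsymbol A$ to span $\mathbb C^P$. By (5), the remaining $N-P+1$ columns split into $M-1$ groups of at most $\kappa-1$. Each group is cancelled by a form equal to $1$ at $\boldsymbol a_n$. Step 2 is unchanged. $\square$

This statement can also be deduced from [8, Theorem 2].

**Example 4.** Consider the matrix of [1, Example 9]:

$$\boldsymbol A=\begin{pmatrix}1&0&2&0\\0&1&1&0\\0&0&0&1\end{pmatrix}.$$

Here $P=3$, $N=4$ and $\kappa=2$. Kruskal's four-way inequality fails, and fourth order derivatives are used in [1] for that reason. However, (5) holds with $M=3$. Third order derivatives therefore suffice whenever C1 and C3 hold.

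**Example 5.** Condition C4 cannot be weakened in Theorem 2, as a standard Vandermonde construction shows (cf. [11,14]). Let $N=3P-2$, $\boldsymbol a(t)=(1,t,\dots,t^{P-1})^{\mathsf T}$, and $\boldsymbol a_n=\boldsymbol a(t_n)$ for distinct reals $t_n$, so that C2 holds. Take $N$ other distinct reals $\tau_r$, with Lagrange polynomials $L_r$. The entries of $\boldsymbol a(t)^{\otimes3}$ have degree at most $N-1$ in $t$, so interpolation gives

$$\boldsymbol T=\sum_{r=1}^N\boldsymbol a(\tau_r)^{\otimes3}\otimes\Big(\sum_{n=1}^N L_r(t_n)\,\boldsymbol d_n\Big).$$

This is a second decomposition with $N$ terms, whatever the matrix $\boldsymbol D$ satisfying C3.

## 5. Concluding remarks

Three points have been established:

(i) the ALESCAF identifiability theorem follows, under its original conditions, from a basis completion and a comparison of coordinates, with no permutation lemma, induction, rank inequality or eigenvalue argument;

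(ii) the same proof applies at any order $M\geqslant 3$ and to any full row rank mixture with pairwise independent columns, provided that $\boldsymbol D^{(M)}$ has rank $N$ and (5) holds;

(iii) with two sensors and under H1, identifiability with ALGECAF(1) depends only on the rank of $\boldsymbol D^{(N)}$.

The independence of the $\boldsymbol d_n$, which is a hypothesis of the theorem of [1], is essential in Step 2. We do not claim a proof of Kruskal's theorem for arrays in which no factor has full column rank.
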